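\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Fully Absorbing Sets and Bit-Flipping Thresholds in Hypergraph-Product Codes of Logarithmic Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bit flipping is usually set aside for quantum low density parity check codes, because errors of constant weight stall it. We show that for hypergraph-product codes this obstacle is governed by parity. Let $H$ have logarithmic girth and bounded row and column weights of at least three, with all row weights of one parity and all column weights of one parity. In the length $n$ hypergraph product of $H$ with itself, the smallest fully absorbing set with nonzero syndrome has size $\Theta(1)$, $\Theta(\log n)$ or $\Theta(\log^2 n)$, according as neither, one or both of the parities are even. Given an exact syndrome, serial bit flipping with ties broken by a coin has a positive threshold for independent errors precisely in the last two cases. At small error rate $p$, its failure probability is then $p^{\Theta(\log n)}$ or $p^{\Theta(\log^2 n)}$, and it halts within $O(\log n)$ sweeps with high probability. This covers constant rate codes built from $(3,4)$-regular matrices. Bit flipping that never flips on a tie, and flooding Gallager-B decoding, have no threshold on any of these codes. All results concern the complete Tanner graph and use no isolation assumption.
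\end{abstract}

\section{Introduction}

Quantum low density parity check (QLDPC) codes of constant rate allow fault-tolerant computation with constant overhead, provided that they can be decoded quickly~\cite{Got}. The hypergraph-product codes of Tillich and Z\'emor~\cite{TZ} are the basic family of this kind. Since they are built from classical LDPC codes, one would like to decode them with classical iterative algorithms.

The simplest such algorithm flips a bit when most of its checks are unsatisfied~\cite{Gal,SS}. On a quantum code it can stall on errors of constant weight. Leverrier, Tillich and Z\'emor~\cite{LTZ} therefore introduced the small-set-flip decoder, which searches the subsets of each stabilizer generator. Fawzi, Grospellier and Leverrier~\cite{FGL} proved that it has a threshold, under expansion hypotheses that exclude the smallest weights. Scruby and Nemoto~\cite{SN} kept single-qubit flips but broke ties with a coin, and numerically observed a threshold for one error type of the three-dimensional toric code. To our knowledge, no threshold has been proved for this rule on a quantum code family of constant rate.

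Failures of iterative decoders are studied through substructures of the Tanner graph. Raveendran and Vasi\'c~\cite{RV} introduced quantum trapping sets. Morris, Pllaha and Kelley~\cite{MPK} related them to the absorbing sets of classical coding theory~\cite{Dol}. They asked how code design can mitigate these sets, how they can be classified in hypergraph-product codes, and what they mean for decoders other than Gallager-B. Trapping and absorbing sets of product codes have since been examined in~\cite{PRRV,FMS,AC}. Such analyses commonly assume that the decoder behaves correctly outside the set under study. Results on the complete graph, such as those of~\cite{CMS} for min-sum decoding of the toric code, are less common.

Here we determine, up to constant factors, the size of the smallest fully absorbing set with nonzero syndrome in a hypergraph product of large girth. We also prove that this size gives the failure exponent of bit flipping with random ties, again up to constant factors. Let $H$ have row and column weights between $3$ and a constant $\Delta$. Suppose that its girth is at least $\eta\ln n$, where $\eta>0$ is fixed and $n$ is the length of the product of $H$ with itself. Such matrices exist for every column weight $\gamma\ge3$ and row weight $\rho>\gamma$~\cite[App.~C]{Gal}, and they give quantum codes of constant rate. Table~\ref{tab} shows the outcome for exact syndromes and independent errors of a sufficiently small fixed rate $p$.

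\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
\toprule
\textbf{Row and column} & \textbf{Smallest fully} & \textbf{Failure}\\
\textbf{weights of $H$} & \textbf{absorbing set} & \textbf{probability}\\
\midrule
both odd & $\Theta(1)$ & $1-o(1)$\\
one odd, one even & $\Theta(\log n)$ & $p^{\Theta(\log n)}$\\
both even & $\Theta(\log^2 n)$ & $p^{\Theta(\log^2 n)}$\\
\bottomrule
\end{tabular}
\caption{Fully absorbing sets with nonzero syndrome, and bit flipping with random ties.}
\label{tab}
\end{table}

Thus even row weight and large girth suffice for a threshold. The coin cannot be omitted: flipping only on strict majorities has no threshold for any parities, and neither does the Gallager-B decoder of~\cite{MPK}. Our thresholds are very small and we make no attempt to optimize them. In the worst case, bit flipping corrects only $O(\log^2 n)$ errors on these codes, far fewer than small-set-flip corrects on quantum expander codes.

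The proof has two parts. The first removes small errors by flips that never increase the syndrome weight. It locates a suitable generator one factor at a time, as in~\cite{LTZ}, and then uses parity. The second shows that these decoders can enlarge a small error only by a constant factor, however long they run. For this we compare them with bootstrap percolation, as is done for the Ising model in~\cite{FSS}, and use the linear algebra method of~\cite{BBMR}. The passage to random errors follows~\cite{AL,KP,FGL}.

Section II fixes notation and describes the decoders. Section III constructs fully absorbing sets and shows that substantially smaller ones do not exist. Section IV bounds the spread of errors during decoding. Section V proves the results on thresholds, and Section VI lists some open questions.

\section{Preliminaries}

\subsection{Hypergraph-product codes}

A CSS code is given by binary matrices with $H_{\sf X}H_{\sf Z}^T=0$. An $\sf X$ error is a set $E$ of qubits, which we identify with its indicator vector. Its syndrome is $H_{\sf Z}E$, and it is harmless if it is a \emph{stabilizer}, that is, an element of the rowspace of $H_{\sf X}$. The $\sf Z$ errors are decoded separately, with the roles of the matrices exchanged. In a \emph{random error of rate $p$}, each qubit is included independently with probability $p$. Both parts of a depolarizing error have this form.

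Let $H$ be a binary $r\times m$ matrix. Its hypergraph product with itself~\cite{TZ} is defined by
\[
H_{\sf X}=(H\otimes I_m\;\; I_r\otimes H^T),\quad
H_{\sf Z}=(I_m\otimes H\;\; H^T\otimes I_r).
\]
It has length $n=m^2+r^2$ and encodes at least $(m-r)^2$ qubits. Throughout, the Tanner graph $\Gamma$ of $H$ has girth $g$ and all degrees between $3$ and $\Delta$. We write $\cN$ for neighborhoods.

Take two copies $\Gamma_1,\Gamma_2$ of $\Gamma$, and let $\Gamma_i$ have sides $A_i$ and $B_i$. For $\sf X$ errors, $A_1$ and $B_2$ are the rows of $H$, while $B_1$ and $A_2$ are the columns. For $\sf Z$ errors it is the other way around. In both cases the decoding problem has the following form, so all our results apply to both.
\begin{itemize}
\item The checks form the array $B_1\times B_2$.
\item A \emph{vertical} qubit $(a_1,b_2)\in A_1\times B_2$ has the checks $\cN(a_1)\times\{b_2\}$.
\item A \emph{horizontal} qubit $(b_1,a_2)\in B_1\times A_2$ has the checks $\{b_1\}\times\cN(a_2)$.
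\item The stabilizers are generated by the sets
\[
S(a_1,a_2)=\bigl(\{a_1\}\times\cN(a_2)\bigr)\cup\bigl(\cN(a_1)\times\{a_2\}\bigr).
\]
\end{itemize}
Two qubits are \emph{adjacent} if they share a check. Distances between qubits and connected sets of qubits refer to this relation. Each qubit has between $3$ and $\Delta$ checks and each check has at most $2\Delta$ qubits, so a qubit is adjacent to fewer than $2\Delta^2$ others.

\subsection{Syndrome-based iterative decoding}

A flipping decoder keeps an estimate $\hat E$, initially empty. A check is \emph{unsatisfied} if it meets the \emph{residual error} $E+\hat E$ in an odd number of qubits. This can be read from the syndrome and $\hat E$.

\begin{defi}
The flip of a qubit is \emph{strict} if more than half of its checks are unsatisfied, a \emph{tie} if exactly half are, and \emph{legal} in either case.
\end{defi}

A tie preserves the number of unsatisfied checks and a strict flip lowers it. We consider three decoders.

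\emph{Bit flipping with random ties} proceeds in sweeps. Each sweep visits the qubits one at a time in an arbitrary fixed order. A qubit is flipped if its flip is strict, and is flipped with probability $1/2$, independently, if its flip is a tie. Ordering the qubits by a proper coloring lets a sweep run in $2\Delta^2$ parallel steps.

\emph{Strict bit flipping} is the same, except that it never flips on a tie.

\emph{Flooding Gallager-B} is the decoder of~\cite{MPK}. All qubits start by sending $0$. In each iteration, every check sends to each neighbor the sum of its syndrome bit and its other incoming messages. Every qubit then sends to each neighbor the majority of its other incoming messages, and takes the majority of all of them as its estimate. Tied votes give $0$.

Each decoder runs until it matches the input syndrome. It \emph{succeeds} if this happens and the residual error is a stabilizer, and it \emph{fails} otherwise. It has a \emph{threshold} on a code family if, for all sufficiently small fixed $p>0$, its failure probability tends to zero as $n\to\infty$.

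\subsection{Small sets in graphs of large girth}

Put
\[
L=\Delta^{10},\qquad M=\bigl\lfloor 1.1^{g/2-1}/(\Delta+1)\bigr\rfloor .
\]
From now on we assume that $g$ is large enough, in terms of $\Delta$, that $g\ge10$ and $M>4\Delta Lg^2$.

Let $U\subseteq A_i$. A node of $\cN(U)$ is \emph{private} if it has one neighbor in $U$, and \emph{shared} otherwise. A \emph{leaf} of $U$ is a node of $U$ with at most one shared neighbor. A \emph{bare pair} consists of two nodes of $U$ that have exactly two shared neighbors each, and that have a common neighbor adjacent to no other node of $U$.

\begin{lem}\label{L-sparse}
Let $U\subseteq A_i$ with $1\le|U|\le M$.
\begin{enumerate}[label=(\alph*)]
\item If $|U|<g/2$, then $U$ has a leaf.
\item At least $|U|/4$ nodes of $U$ have at most two shared neighbors.
\item $U$ has a leaf or a bare pair.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma_U$ be the graph induced by $U$ and the shared nodes. Write $u=|U|$, let $w$ be the number of shared nodes, and let $\ell\ge2w$ be the number of edges. If $U$ has no leaf, then $\Gamma_U$ has minimum degree at least two and contains a cycle. This proves (a).

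A graph of girth at least $g$, with $g$ even, and average degree $d\ge2$ has at least $2\sum_{j<g/2}(d-1)^j$ vertices~\cite{AHL}. Since $u+w\le(\Delta+1)M$, the average degree of $\Gamma_U$ is below $2.1$. Thus $\ell<1.05(u+\ell/2)$, so $\ell<2.22u$. Fewer than $3u/4$ nodes of $U$ can then have three or more shared neighbors, which proves (b).

Suppose that $U$ has neither a leaf nor a bare pair. Let $x_A$ and $x_B$ be the sums of $\deg-2$ over the two sides of $\Gamma_U$, so that $x:=x_A+x_B<0.1(u+w)$. Every shared node has degree at least three or is adjacent to a node of degree at least three. As $d\le3(d-2)$ for $d\ge3$, we get $w\le x_B+3x_A\le3x$. Also $2u\le\ell=2w+x_B\le6x$. Hence $u+w\le6x<0.6(u+w)$, a contradiction.
\end{proof}

\section{Fully Absorbing Sets in Product Codes}

\begin{defi}[\cite{Dol}]
Let $F$ be a set of $a$ qubits whose syndrome has weight $b$. It is an \emph{$(a,b)$-absorbing set} if every qubit of $F$ has fewer unsatisfied than satisfied checks. It is \emph{fully absorbing} if every qubit of the code has this property.
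\end{defi}

The distinction matters for quantum codes. A generator with one qubit removed is absorbing, but a single flip of the missing qubit corrects it. A fully absorbing set admits no legal flip at all.

\subsection{A product construction}

\begin{defi}
Let $W\subseteq A_i$. Partition the nodes having an odd number of neighbors in $W$ into nonempty sets $X$ and $Y$. We call $(W,X,Y)$ a \emph{split} if every node of $A_i$ has fewer than half of its neighbors in $X$ and fewer than half in $Y$. We call it a \emph{weak split} if this holds with ``at most half''.
\end{defi}

\begin{lem}\label{L-split}
The following sets $W\subseteq A_i$ carry a split, or in case (c) a weak split, with $|X|\le\Delta|W|/2$:
\begin{enumerate}[label=(\alph*)]
\item two nodes of odd degree with a common neighbor;
\item the $g/2$ nodes of $A_i$ on a shortest cycle, if they all have even degree;
\item one node of even degree.
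\end{enumerate}
\end{lem}

\begin{proof}
In case (a) there is exactly one shared node. In case (b) the shared nodes are exactly the nodes of $B_i$ on the cycle, since any other would close a cycle of length at most $g/2+2<g$. In all cases each shared node has exactly two neighbors in $W$. Each node of $W$ has a positive even number of private neighbors. Put half of them in $X$ and half in $Y$. The required inequalities then hold on $W$.

A node of $A_i\setminus W$ with two neighbors in $X\cup Y$ would lie on a cycle of length at most $\max(6,g/2+4)<g$. So it has at most one such neighbor, which is fewer than half.
\end{proof}

\begin{theo}\label{T-product}
Let $(W_i,X_i,Y_i)$ be a weak split in $\Gamma_i$ for $i=1,2$. The error
\[
F=(W_1\times X_2)\cup(X_1\times W_2)
\]
has nonzero syndrome and admits no strict flip. If both are splits, then $F$ is fully absorbing.
\end{theo}

\begin{proof}
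The two parts of $F$ have syndromes $(X_1\cup Y_1)\times X_2$ and $X_1\times(X_2\cup Y_2)$. Their sum is $(Y_1\times X_2)\cup(X_1\times Y_2)$, which is nonempty. Each column of this array is $X_1$, $Y_1$ or empty, and each row is $X_2$, $Y_2$ or empty. The claims now follow from the definition of a split.
\end{proof}

\begin{exa}
If $H$ is $(3,5)$-regular, we obtain $(12,16)$ fully absorbing sets however large $g$ is. If $H$ is $(3,4)$-regular the parameters are $(2g,2g)$, and if $H$ is $(4,6)$-regular they are $(3g^2/4,g^2)$.\hfill$\Box$
\end{exa}

\subsection{Removing small errors}

Call an error \emph{removable} if some sequence of legal flips turns it into a stabilizer. Legality depends only on the syndrome, so we may freely add stabilizers while constructing such a sequence. Parity enters through the next lemma.

\begin{lem}\label{L-block}
Let $P\subseteq\cN(a_1)$ and $Q\subseteq\cN(a_2)$ satisfy $|P|\ge\deg(a_1)/2$ and $|Q|\ge\deg(a_2)/2$. Suppose that the syndrome has the form $u(b_1)+v(b_2)$ on $P\times Q$. Suppose also that $\deg(a_1)$ is even and $|P|\ge\deg(a_1)-1$, or that $\deg(a_2)$ is even and $|Q|\ge\deg(a_2)-1$. Then legal flips within $(\{a_1\}\times Q)\cup(P\times\{a_2\})$ can make the syndrome vanish on $P\times Q$.
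\end{lem}

\begin{proof}
By symmetry, assume the first alternative. Complementing both $u$ and $v$ if necessary, we may assume that $u$ has weight at most $|P|/2$. A column of the block with $v(b_2)=1$ then has at least $\lceil|P|/2\rceil\ge\deg(a_1)/2$ ones. Flip the corresponding vertical qubits. They have disjoint checks, so all these flips are legal.

Now every column equals $u$. A row with $u(b_1)=1$ consists of $|Q|\ge\deg(a_2)/2$ ones. Flip the corresponding horizontal qubits.
\end{proof}

For an error $E$, let $U_1(E)\subseteq A_1$ be the set of first coordinates of its vertical qubits, and let $U_2(E)\subseteq A_2$ be the set of second coordinates of its horizontal qubits. For $a_1\in U_1(E)$, let $P(a_1)$ be the set of its private neighbors with respect to $U_1(E)$. Let $T(a_1)\subseteq U_2(E)$ be the set of those $a_2$ for which $E(b_1,a_2)$ is not constant over $b_1\in P(a_1)$. For $b_1\in P(a_1)$ the syndrome is
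\begin{equation}\label{e-strip}
\sigma(b_1,b_2)=E(a_1,b_2)+\sum_{a_2\in\cN(b_2)}E(b_1,a_2).
\end{equation}
In particular, if $b_2$ is a private neighbor of $a_2\in T(a_1)$ with respect to $T(a_1)$, then
\begin{equation}\label{e-block}
\sigma(b_1,b_2)=E(b_1,a_2)+v(b_2)\qquad(b_1\in P(a_1)),
\end{equation}
where $v(b_2)$ does not depend on $b_1$.

\begin{lem}\label{L-strip}
Let $a_1\in U_1(E)$ have $|P(a_1)|\ge\deg(a_1)/2$. Suppose that one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item The node $a_1$ is a leaf of even degree, and every nonempty subset of $T(a_1)$ has a node with at least half of its neighbors private to that subset.
\item Every nonempty subset of $T(a_1)$ has a leaf of even degree.
\end{enumerate}
Then legal flips and additions of stabilizers turn $E$ into an error $E'$ with $U_1(E')\subseteq U_1(E)\setminus\{a_1\}$ and $U_2(E')\subseteq U_2(E)$.
\end{lem}

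\begin{proof}
Keep $P=P(a_1)$ fixed, and let $T$ be the current set of nodes $a_2$ for which the error is not constant on $P\times\{a_2\}$. While $T$ is nonempty, take the node $a_2\in T$ provided by the hypothesis, and let $Q$ be its private neighbors with respect to $T$. By~\eqref{e-block}, Lemma~\ref{L-block} clears $P\times Q$. These flips introduce no coordinates outside the original $U_1$ and $U_2$, and they change no horizontal qubit outside $P\times\{a_2\}$. So~\eqref{e-strip} and~\eqref{e-block} still hold on $P\times Q$. As the block is now zero, the error is constant on $P\times\{a_2\}$. Thus $T$ loses $a_2$ and gains nothing.

Once $T$ is empty, add $S(a_1,a_2)$ for every $a_2$ such that $P\times\{a_2\}$ is in error. Equation~\eqref{e-strip} becomes $\sigma(b_1,b_2)=E(a_1,b_2)$. Every erroneous qubit $(a_1,b_2)$ now has at least $|P|$ unsatisfied checks, and we flip all of them.
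\end{proof}

\begin{theo}\label{T-remove}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If all rows or all columns of $H$ have even weight, then every error of weight less than $g/2$ is removable. If its syndrome is nonzero, it admits a sequence of at most $\Delta$ ties followed by a strict flip.
\item If all rows and all columns of $H$ have even weight, then every error of weight less than $g^2/(64\Delta)$ is removable.
\end{enumerate}
\end{theo}

\begin{proof}
(a) All degrees in $A_1$ are even, or all degrees in $A_2$ are. By Lemma~\ref{L-sparse}(a), every nonempty subset of $U_1(E)$ or $U_2(E)$ has a leaf, and more than half of the neighbors of a leaf are private. So Lemma~\ref{L-strip} applies to a leaf $a_1$, through (i) in the first case and (ii) in the second. Repeat until $U_1$ is empty.

Only horizontal qubits remain, and those in different rows share no checks. In a row $b_1$ that contains errors, choose a leaf $a_2$ of $\{a:E(b_1,a)=1\}$. Its private neighbors give unsatisfied checks, so the flip of $(b_1,a_2)$ is strict. Repeating this removes the error.

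For the second claim, run this procedure choosing leaves throughout, so that $|P|>\deg(a_1)/2$ and $|Q|>\deg(a_2)/2$. Every flip made outside Lemma~\ref{L-block} is then strict. Each block to be cleared is nonzero, and the first phase of Lemma~\ref{L-block} makes at most $\Delta$ flips. Every flip of the second phase is strict. If the second phase makes no flip, then each flip of the first phase cleared an all-ones line of the block, and so was strict. Hence at most $\Delta$ ties precede the first strict flip.

(b) We maintain the conditions $|U_1|,|U_2|\le M$ and $|\sigma|<g^2/64$. They hold initially and are preserved by Lemma~\ref{L-strip}. All degrees are at least four, so a node with at most two shared neighbors has at least half of its neighbors private. By Lemma~\ref{L-sparse}(b), every nonempty subset of $U_1$ or $U_2$ has such a node.

Suppose that $U_1\ne\emptyset$ and that Lemma~\ref{L-strip} applies to none of its nodes. By (i), $U_1$ has no leaf. So $|U_1|\ge g/2$, and at least $g/8$ nodes $a_1\in U_1$ have at most two shared neighbors. By (ii) and Lemma~\ref{L-sparse}(a), each of them has $|T(a_1)|\ge g/2$. Therefore $T(a_1)$ has at least $g/8$ private neighbors $b_2$. By~\eqref{e-block}, each such $b_2$ gives an unsatisfied check in $P(a_1)\times\{b_2\}$. The sets $P(a_1)$ are disjoint, so $|\sigma|\ge g^2/64$, a contradiction.

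We can thus empty $U_1$. We finish row by row as in (a), using nodes with at most two shared neighbors, whose flips are legal.
\end{proof}

\begin{defi}
We say that $H$ has \emph{uniform parities} if all its row weights have one parity and all its column weights have one parity. In that case we put $\kappa=1$, $g$ or $g^2$ according as neither, one or both of these parities are even.
\end{defi}

\begin{cor}\label{C-size}
If $H$ has uniform parities, then the smallest fully absorbing set with nonzero syndrome has between $\kappa/(64\Delta)$ and $4\Delta\kappa$ qubits.
\end{cor}

\begin{proof}
Such a set is not removable, so Theorem~\ref{T-remove} gives the lower bound when $\kappa>1$. For $\kappa=1$ it is trivial. Lemma~\ref{L-split} gives a split in $\Gamma_i$ with $|W_i|=2$ if the degrees in $A_i$ are odd, and with $|W_i|=g/2$ if they are even. The set in Theorem~\ref{T-product} has at most $\Delta|W_1||W_2|\le4\Delta\kappa$ qubits.
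\end{proof}

\section{Beyond the Isolation Assumption}

Theorem~\ref{T-remove} supplies a good sequence of flips, but a decoder may take many other legal flips first. We now show that it cannot stray far.

\subsection{The closure of an error}

\begin{defi}
A set $K$ of qubits is \emph{grown from} $E$ if it can be built from $E$ by adding one qubit at a time, each having at least two checks that already meet the current set. The \emph{closure} $\cl(E)$ is the smallest superset of $E$ to which no such qubit can be added.
\end{defi}

The closure is grown from $E$ and is monotone in $E$. If $K$ is grown from $E$, then each connected component $K'$ of $K$ is grown from $E\cap K'$.

\begin{lem}\label{L-local}
On the error $E$, every sequence of legal flips stays within $\cl(E)$. Under flooding Gallager-B, the qubits outside $\cl(E)$ always send and estimate $0$.
\end{lem}

\begin{proof}
A qubit outside $\cl(E)$ has at least three checks, and at most one of them meets $\cl(E)$. By induction on time, its other checks are always satisfied, or always send $0$. So its flip is never legal, and none of its votes gives $1$.
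\end{proof}

Distinct components of $\cl(E)$ share no checks. Each of our decoders therefore acts on each component as it would if the rest of the error were absent.

To bound the closure, we attach vectors to the checks in such a way that adding a qubit does not enlarge their span.

\begin{lem}\label{L-vectors}
Let $U\subseteq A_i$ with $|U|\le M$. There are vectors $f(b)$, $b\in B_i$, in a real vector space such that
\begin{enumerate}[label=(\alph*)]
\item for each $a\in U$, any two of the vectors $f(b)$ with $b\in\cN(a)$ span all of them;
\item if the nodes of $I\subseteq B_i$ are at pairwise distances greater than four, then their vectors are linearly independent.
\end{enumerate}
\end{lem}

\begin{proof}
For each $a\in U$, label $\cN(a)$ with distinct real numbers. Let $\mathcal F_U$ be the space of functions $B_i\to\mathbb R$ that are affine in these labels on $\cN(a)$, for every $a\in U$. Let $f(b)$ be evaluation at $b$, as a functional on $\mathcal F_U$. An affine function is determined by two values, which gives (a).

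For (b), we show by induction on $|U|$ that every function on $I$ extends to a member of $\mathcal F_U$. This is clear for $U=\emptyset$. Otherwise apply Lemma~\ref{L-sparse}(c).

If $a$ is a leaf, take an extension in $\mathcal F_{U\setminus\{a\}}$. The set $\cN(a)$ contains at most one shared node and at most one node of $I$. Keep the values there, and redefine the others so that the function is affine on $\cN(a)$.

If $a,a'$ is a bare pair, take an extension in $\mathcal F_{U\setminus\{a,a'\}}$. Let $y$ be the common neighbor, and let $x\in\cN(a)$ and $x'\in\cN(a')$ be the other shared neighbors. We keep the values at $x$ and $x'$. The remaining nodes of $\cN(a)\cup\cN(a')$ are adjacent to no other node of $U$. They include at most one node of $I$, which by symmetry we may take to lie in $\cN(a)$. Choose an affine function on $\cN(a)$ with the required values at $x$ and at that node. Then choose one on $\cN(a')$ that agrees at $y$ and $x'$. Since $\cN(a)\cap\cN(a')=\{y\}$, these choices are consistent.
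\end{proof}

\begin{theo}\label{T-confine}
If $K$ is grown from $E$ and $|K|\le M$, then $|K|\le L|E|$. In particular, $L|E|<M$ implies $|\cl(E)|\le L|E|$.
\end{theo}

\begin{proof}
Let $f_i$ be given by Lemma~\ref{L-vectors} for $U_i(K)$. Attach the vector $f_1(b_1)\otimes f_2(b_2)$ to the check $(b_1,b_2)$. By part (a) of that lemma, the vectors of any two checks of a qubit of $K$ span those of all its checks. So the vectors of $\cN(K)$ span the same space as those of $\cN(E)$. This space has dimension at most $\Delta|E|$.

A node of $B_i$ has fewer than $\Delta^4$ other nodes of $B_i$ within distance four. By greedy coloring, $B_i$ is a union of $\Delta^4$ sets $I$ as in part (b). Tensor products of independent families are independent, so the checks fall into $\Delta^8$ classes, each with independent vectors. Each class contains at most $\Delta|E|$ checks of $\cN(K)$, whence $|\cN(K)|\le\Delta^9|E|$. Counting edges gives $3|K|\le2\Delta|\cN(K)|$, so $|K|\le L|E|$.

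If the last assertion failed, some set of size $L|E|+1\le M$ would be grown from $E$.
\end{proof}

\subsection{Random errors}

\begin{lem}\label{L-perc}
Let $E$ be a random error of rate $p$, and suppose that $q:=p^{1/(2L)}\le1/(4\mathrm e\Delta^2)$.
\begin{enumerate}[label=(\alph*)]
\item For an integer $1\le k\le M/\Delta$, the probability that $\cl(E)$ has a component with at least $k$ qubits is at most $2nq^k$.
\item A given qubit lies in $\cl(E)$ with probability at most $2q+2nq^g$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a connected set $K$ \emph{dense} if $|E\cap K|\ge|K|/L$. In a graph of maximum degree $d$, at most $(\mathrm ed)^j$ connected sets of size $j$ contain a given vertex. Each set of size $j$ is dense with probability at most $2^jp^{j/L}$. So a given qubit lies in a dense set of size $j$ with probability at most $(4\mathrm e\Delta^2q^2)^j\le q^j$.

Build $\cl(E)$ from the empty set one qubit at a time, starting with the qubits of $E$. A new qubit joins together at most $\Delta$ components, one through each check. Hence the first component with at least $k$ qubits has at most $\Delta k\le M$ of them. It is grown from its own erroneous qubits, so it is dense by Theorem~\ref{T-confine}. Summing $nq^j$ over $j\ge k$ proves (a).

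If a qubit lies in $\cl(E)$, then its component is dense or has more than $M$ qubits. Summing $q^j$ over $j\ge1$, and using (a) with $k=g$, proves (b).
\end{proof}

\section{Decoding Thresholds}

In this section we fix $\eta>0$ and assume that $g\ge\eta\ln n$. Since $\Gamma$ has minimum degree at least three, we also have $g=O(\log n)$. The positive constants $p_0$, $c$ and $C$ depend only on $\Delta$ and $\eta$. We take $p_0$ so small that every $p\le p_0$ satisfies the hypothesis of Lemma~\ref{L-perc} and has $q\le\exp(-256\Delta/\eta)$. As $2n\le\exp(2g/\eta)$, this gives
\begin{equation}\label{e-small}
q^{g/(128\Delta)}\le1/(2n).
\end{equation}

\subsection{Even weights}

\begin{theo}\label{T-threshold}
Suppose that all rows or all columns of $H$ have even weight, and put $t=g/2$. If both hold, we may instead put $t=g^2/(64\Delta)$. Then bit flipping with random ties has the following properties.
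\begin{enumerate}[label=(\alph*)]
\item It succeeds with probability one on every error of weight less than $t/L$.
\item On a random error of rate $p\le p_0$, it fails with probability at most $p^{t/(4L)}$.
\item On a random error of rate $p\le p_0$, it succeeds within $C\log n$ sweeps with probability at least $1-2/n$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $K$ be a component of $\cl(E)$ with $|K|<t$. At every time the residual error in $K$ has weight less than $t$, so it is removable by Theorem~\ref{T-remove}. The flips that remove it lie in $K$ by Lemma~\ref{L-local}, and are unaffected by the other components. If its syndrome is zero, then it admits no legal flip. It is then a stabilizer and never changes again.

Suppose that its syndrome is nonzero at the start of a sweep. Then some finite sequence of ties in $K$ makes a strict flip available. With positive probability, the coins call for these ties in order, one per sweep, and for no other tie in $K$. Either the sequence is carried out and the strict flip follows, or another strict flip in $K$ occurs first. In both cases the syndrome weight of $K$ drops. This weight never increases and $K$ has finitely many states, so it reaches zero with probability one.

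Hence the decoder succeeds with probability one whenever all components of $\cl(E)$ have fewer than $t$ qubits. Part (a) follows from Theorem~\ref{T-confine}. Since $t\ge g/(64\Delta)$, Lemma~\ref{L-perc}(a) and~\eqref{e-small} bound the failure probability by $2nq^t\le q^{t/2}$. This is (b).

For (c), all components have fewer than $g/2$ qubits, except with probability $2nq^{g/2}\le1/n$. For such a component, Theorem~\ref{T-remove}(a) lets us take a sequence of at most $\Delta$ ties above. To carry it out, we need only prescribe the coins of the at most $\Delta+1$ qubits involved and of their neighbors, during $\Delta+1$ sweeps. Call $\Delta+1$ consecutive sweeps an epoch. Whatever the past, each epoch lowers a nonzero syndrome weight of the component with probability at least some $\theta=\theta(\Delta)>0$.

The initial weight is less than $\Delta g/2$. Choose $N=O(\log n)$ with $\theta N\ge\max(\Delta g,16\ln n)$. By the Chernoff bound, the weight is still positive after $N$ epochs with probability at most $\exp(-\theta N/8)\le n^{-2}$. A union bound over the components completes the proof.
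\end{proof}

\begin{exa}
Take $(3,4)$-regular matrices of logarithmic girth. The resulting codes have rate at least $1/25$ and stabilizer generators of weight seven. Bit flipping with random ties has a threshold on them for both $\sf X$ and $\sf Z$ errors, and hence for depolarizing noise.\hfill$\Box$
\end{exa}

\subsection{Failure inducing sets within random errors}

A set on which a decoder fails might be disturbed by other errors. The closure lets us rule this out. Let $D(F)$ be the set of qubits within distance two of $\cl(F)$. If $L|F|<M$, then Theorem~\ref{T-confine} gives
\begin{equation}\label{e-D}
|D(F)|\le5\Delta^4L|F|.
\end{equation}
We say that $F$ is \emph{isolated} in $E$ if $F\subseteq E$ and $\cl(E\setminus F)$ is disjoint from $D(F)$.

\begin{lem}\label{L-isolated}
If one of our three decoders never matches the syndrome of $F$, then it fails on every error in which $F$ is isolated.
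\end{lem}

\begin{proof}
The sets $\cl(F)$ and $\cl(E\setminus F)$ are at distance at least three, so no qubit has checks meeting both. Their union is therefore $\cl(E)$, and $\cl(F)$ is a union of its components. By Lemma~\ref{L-local}, the decoder acts on $\cl(F)$ as it does on the error $F$.
\end{proof}

\begin{theo}\label{T-none}
Fix $0<p\le p_0$. As $n\to\infty$, the failure probability on a random error of rate $p$ tends to one for
\begin{enumerate}[label=(\alph*)]
\item bit flipping with random ties, if all rows and all columns of $H$ have odd weight;
\item strict bit flipping, whatever the parities;
\item flooding Gallager-B, whatever the parities.
\end{enumerate}
\end{theo}

\begin{proof}
We first find, within bounded distance of any generator $S(a_1,a_2)$, a set of at most $4\Delta$ qubits whose syndrome is never matched. Choose $a_i'$ at distance two from $a_i$. By Lemma~\ref{L-split}, some subset of $\{a_i,a_i'\}$ carries a weak split, and a split if both degrees are odd. Theorem~\ref{T-product} gives the required set in cases (a) and (b).

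In case (c), take $F=\{a_1\}\times\cN(a_2)$. Its syndrome is the grid $\cN(a_1)\times\cN(a_2)$. A qubit outside $S=S(a_1,a_2)$ has at most one check in this grid, so $\cl(F)=S$. Each check of the grid has exactly two qubits in $S$. If all qubits of $S$ send $0$, then they all receive only $1$, and conversely. Thus the messages and the estimate alternate between the patterns $S$ and $\emptyset$, both of which have zero syndrome.

There are $rm\ge n/\Delta$ generators. By Theorem~\ref{T-confine}, each $D(F)$ stays within bounded distance of its generator. So we can greedily choose $J\ge cn$ such sets $F_j$ with the $D(F_j)$ pairwise disjoint.

Call an index $j$ \emph{clean} if $\cl(E)\cap D(F_j)=\emptyset$. With probability $1-o(1)$, we have $|E|\le2pn$ and all components of $\cl(E)$ have at most $M$ qubits. Then Theorem~\ref{T-confine}, applied to each component, gives $|\cl(E)|\le2Lpn$. If $p_0\le c/(4L)$, at least $J/2$ indices are clean.

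Let $\mathcal B$ be the event that at least $J/2$ indices are clean and no $F_j$ is isolated. Take $E\in\mathcal B$ and a clean index $j$. Then $F_j$ is isolated in $E\cup F_j$. No other $F_i$ is, since by monotonicity of the closure it would already be isolated in $E$. So the map $(E,j)\mapsto E\cup F_j$ is injective. It multiplies probability by $(p/(1-p))^{|F_j|}\ge p^{4\Delta}$. Hence $\Pr(\mathcal B)\,(J/2)\,p^{4\Delta}\le1$, and $\Pr(\mathcal B)\to0$.

With probability $1-o(1)$, therefore, some $F_j$ is isolated, and Lemma~\ref{L-isolated} applies.
\end{proof}

Finally, the size in Corollary~\ref{C-size} governs the failure probability from both sides.

\begin{theo}\label{T-exponent}
Consider a family of matrices $H$ with uniform parities, the same throughout the family. Bit flipping with random ties has a threshold if and only if at least one of the two parities is even. In that case, its failure probability at rate $p\le p_0$ satisfies
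\[
p^{\,8\Delta\kappa}\le\Pr(\text{failure})\le p^{\,\kappa/(256\Delta L)}.
\]
\end{theo}

\begin{proof}
Theorems~\ref{T-threshold}(b) and~\ref{T-none}(a) give the equivalence and the upper bound.

For the lower bound, take a fully absorbing set $F$ with nonzero syndrome and $|F|\le4\Delta\kappa$. For each qubit $v$, the event $v\notin\cl(E)$ is decreasing in $E$. By Lemma~\ref{L-perc}(b) and~\eqref{e-small}, it has probability at least $1/2$. Decreasing events are positively correlated under a product measure~\cite{Har}, so $\cl(E)$ avoids $D(F)$ with probability at least $2^{-|D(F)|}$.

For every such $E$, the set $F$ is isolated in $E\cup F$, and $E\cup F$ is at least $p^{|F|}$ times as likely as $E$. By Lemma~\ref{L-isolated} and~\eqref{e-D},
\[
\Pr(\text{failure})\ge\bigl(p\,2^{-5\Delta^4L}\bigr)^{|F|}\ge p^{2|F|},
\]
provided that $p_0\le2^{-5\Delta^4L}$.
\end{proof}

\section{Concluding Observations}

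On hypergraph products of logarithmic girth with weights at least three, degeneracy does not prevent decoding by single-qubit flips. Absorbing sets of constant size are always present. With uniform parities, fully absorbing sets of constant size and nonzero syndrome occur only when both parities are odd. If either parity is even, the smallest ones grow with the girth, and a coin toss on ties yields a threshold. This gives a concrete design rule in answer to~\cite{MPK}: use even weights and large girth.

Several questions remain. Our analysis assumes an exact syndrome, and we do not know whether the same rule protects a memory under repeated noisy measurements. The true threshold should be far above our bound, and it would be useful to estimate it. The arguments are local, which suggests trying them on lifted products whose neighborhoods look like products of trees. Lastly, Theorem~\ref{T-none} treats Gallager-B only under the flooding schedule. It is open whether a random serial schedule gives that decoder a threshold when the weights are even.

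\end{document}
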